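# Why the logits of a ReLU network separate far from the data and how this gives a short proof of overconfidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein, Andriushchenko and Bitterwolf proved that the softmax confidence of a non-degenerate ReLU network tends to one along almost every ray. Their proof first uses convexity to show that the ray ends in a single linear region. We prove the full theorem in one paragraph without this step. The gap between two logits is at least the smallest such gap among all affine pieces of the network, and this minimum diverges. Continuity then keeps the winning class fixed. The same inequality confines all inputs of low confidence to finitely many slabs of explicit width.

## 1. Introduction

Neural networks can be very confident on inputs that bear no resemblance to their training data [1]. Hein, Andriushchenko and Bitterwolf [2] showed that for ReLU networks this is forced by the architecture. If no affine piece has two equal rows, then scaling up almost any input drives the probability of one class to one.

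Their proof has two stages. The first is a *ray lemma* [2, Lemma 3.1]: every ray eventually stays in one linear region, because there are finitely many regions and a ray cannot return to a convex set that it has left. The second stage computes the limit for the affine classifier on that last region. Later work keeps this structure. Vernekar et al. [3] recapitulate it, and Ulmer and Cinà [4] adapt it to the scaling of one coordinate. The ray lemma also underlies the guarantees for remedies based on Bayesian approximations [5], an additional discriminator [6] or an additional class [7]. We know of no earlier proof of the theorem that does without it.

In this paper we remove the first stage. We bound the logit gaps over all affine pieces at once, so it does not matter which region contains the input. The proof has no auxiliary lemma and uses no geometric property of the regions. Two ingredients are retained from [2], and both are already needed for a linear classifier: discarding a null set of tied directions, and writing the softmax in terms of logit differences. Since our bound holds at every input, it also locates the whole set on which the confidence is low.

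## 2. ReLU networks choose continuously among finitely many affine maps

We work in the setting of [2]. A ReLU network $f:\mathbb R^d\to\mathbb R^K$ with $K\ge2$ classes is a feedforward network built from affine maps, ReLU or leaky ReLU units, and max pooling. This covers convolutions, average pooling, and residual and skip connections. The components $f_k$ are the *logits*, and the confidence in class $k$ is

$$
p_k(z)=\frac{e^{f_k(z)}}{\sum_{j=1}^K e^{f_j(z)}}=\frac{1}{1+\sum_{j\ne k}e^{f_j(z)-f_k(z)}}. \tag{1}
$$

**Definition 2.1.** A *piecewise affine representation* of $f$ consists of sets $Q_1,\dots,Q_R$ covering $\mathbb R^d$, matrices $V^l\in\mathbb R^{K\times d}$ and vectors $a^l\in\mathbb R^K$ such that $f(z)=V^lz+a^l$ for $z\in Q_l$. We write $v^l_i$ for row $i$ of $V^l$.

In [2] the regions $Q_l$ are polytopes, described by half-spaces that are computed layer by layer. Here they may be arbitrary sets. A representation then exists for a simple reason: each nonlinear unit outputs one of finitely many linear functions of its inputs, and fixing all these choices leaves an affine map.

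The only other property we use is that $f$ is continuous, as a composition of continuous maps. Viewing a piecewise affine function as a continuous selection from finitely many affine maps is standard in nonsmooth analysis [8].

## 3. Why the confidence tends to one whichever regions the ray visits

The following is the main theorem of [2]. Neither the exceptional set nor the class depends on $\epsilon$.

**Theorem 3.1** (Hein, Andriushchenko and Bitterwolf). *Let $f$ be a ReLU network with a piecewise affine representation in which each $V^l$ has pairwise distinct rows. Then for almost every $x\in\mathbb R^d$ there is a class $k$ such that*
$$\lim_{\alpha\to\infty}p_k(\alpha x)=1.$$
*In particular, for every $\epsilon>0$ some $\alpha>0$ gives $p_k(\alpha x)\ge1-\epsilon$.*

The proofs are in the appendix. They rest on the fact that a member of a finite list is at least the minimum of the list. Every $z$ lies in some $Q_l$, so

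$$
|f_i(z)-f_j(z)|\;\ge\;\min_{1\le l\le R}\big|\langle v^l_i-v^l_j,z\rangle+a^l_i-a^l_j\big|. \tag{2}
$$

The regions do not appear on the right-hand side. Compared with the case of a linear classifier, the whole cost of treating a deep network is this minimum and one use of the intermediate value theorem.

The argument does not reprove the ray lemma in another form, and it can take effect long before the ray reaches its last region. For a non-exceptional $x$, put

$$
\delta=\min_{l,\;i\ne j}|\langle v^l_i-v^l_j,x\rangle|>0,\qquad C=\max_{l,\;i\ne j}|a^l_i-a^l_j|.
$$

By (2), all logit gaps at $\alpha x$ are at least $\delta\alpha-C$. Thus the winning class $k$ is constant for $\alpha>C/\delta$, and (1) gives

$$
p_k(\alpha x)\ge1-(K-1)\,e^{C-\delta\alpha}\qquad\text{for all }\alpha>C/\delta. \tag{3}
$$

For example, take $d=1$, $x=1$ and $f(z)=(z+\max\{0,\eta z-1\},\,0)$ with $\eta>0$. Then $\delta=C=1$, so (3) holds for all $\alpha>1$. The last region begins only at $\alpha=1/\eta$, which can be arbitrarily large.

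It is remarked in [2] that a region with equal rows invalidates the conclusion only locally. The new proof gives this too. For almost every $x$ whose ray eventually stays in the union of the regions with distinct rows, it applies with the minimum restricted to those regions.

Inequality (2) is not tied to a ray, and so it also shows where the network can be uncertain. A *slab* is the open set between two parallel hyperplanes, and its *width* is their distance. Pearce et al. [9] use such pairs of hyperplanes to describe the uncertain region of a single softmax layer in feature space. The next theorem gives a cover in input space for the entire network.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $0<\epsilon<\frac12$ and put*
$$\gamma=\min_{l,\;i\ne j}\|v^l_i-v^l_j\|_2,\qquad t=\log\frac{(K-1)(1-\epsilon)}{\epsilon}.$$
*Then $U_\epsilon=\{z:\max_kp_k(z)<1-\epsilon\}$ is covered by $R\binom K2$ slabs of width at most $2t/\gamma$. If $X$ is uniform on $[0,1]^d$, then for all $\alpha>0$,*
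$$\mathrm P(\alpha X\in U_\epsilon)\le\frac{RK(K-1)\,t\sqrt d}{\gamma\,\alpha}.$$

Rescaled uniform noise is the input of the scaling experiment in [2, Table 2]. For a fixed network satisfying the assumptions, the fraction of such inputs below any fixed confidence level $1-\epsilon$ is therefore $O(1/\alpha)$. Since $R$ can be huge, the bound should be read as a rate of decay and not as a numerical prediction.

## 4. Conclusion

The overconfidence theorem needs only two properties of a ReLU network. Having finitely many affine pieces, each with distinct rows, makes the logits separate along almost every ray. Continuity prevents separated logits from changing places. The shape of the linear regions and the way a ray passes through them play no role.

# Appendix

## A. Proofs

**Theorem 3.1.** *Let $f$ be a ReLU network with a piecewise affine representation in which each $V^l$ has pairwise distinct rows. Then for almost every $x\in\mathbb R^d$ there is a class $k$ such that $\lim_{\alpha\to\infty}p_k(\alpha x)=1$. In particular, for every $\epsilon>0$ some $\alpha>0$ gives $p_k(\alpha x)\ge1-\epsilon$.*

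*Proof.* As the rows are distinct, the equations $\langle v^l_i-v^l_j,x\rangle=0$ with $i\ne j$ define finitely many hyperplanes. Fix $x$ outside their union, which is a null set. For $i\neq j$, whichever region contains $\alpha x$,

$$
|f_i(\alpha x)-f_j(\alpha x)|\;\ge\;\min_{1\le l\le R}\big|\alpha\langle v^l_i-v^l_j,x\rangle+a^l_i-a^l_j\big|\;\xrightarrow[\alpha\to\infty]{}\;\infty,
$$

because each of the $R$ slopes is nonzero. So from some $\alpha$ on no two logits are equal and, being continuous in $\alpha$, they keep their order. If $k$ is the class on top, then $f_j(\alpha x)-f_k(\alpha x)\to-\infty$ for all $j\ne k$, and (1) gives $p_k(\alpha x)\to1$. ∎

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $0<\epsilon<\frac12$, $\gamma=\min_{l,\,i\ne j}\|v^l_i-v^l_j\|_2$ and $t=\log\frac{(K-1)(1-\epsilon)}{\epsilon}$. Then $U_\epsilon=\{z:\max_kp_k(z)<1-\epsilon\}$ is covered by $R\binom K2$ slabs of width at most $2t/\gamma$. If $X$ is uniform on $[0,1]^d$, then for all $\alpha>0$,*
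$$\mathrm P(\alpha X\in U_\epsilon)\le\frac{RK(K-1)\,t\sqrt d}{\gamma\,\alpha}.$$

*Proof.* If all logit gaps at $z$ are at least $t$, then by (1) the top class has confidence at least
$$\frac1{1+(K-1)e^{-t}}=1-\epsilon.$$
Hence, by (2), each $z\in U_\epsilon$ satisfies

$$
|\langle v^l_i-v^l_j,z\rangle+a^l_i-a^l_j|<t
$$

for some $l$ and some $i<j$. Each of these $R\binom K2$ conditions defines a slab of width $2t/\|v^l_i-v^l_j\|_2\le 2t/\gamma$.

Fix one slab and put $w=v^l_i-v^l_j$. Some coordinate satisfies $|w_m|\ge\gamma/\sqrt d$. Given the other coordinates of $X$, the point $\alpha X$ lies in the slab only if $X_m$ falls in an interval of length $2t/(\alpha|w_m|)$. This has probability at most $2t\sqrt d/(\gamma\alpha)$. Summing over the slabs gives the bound. ∎
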